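# Minimax Prediction Theory for Two-Stage Offline and Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo bounded the prediction error of a nonlinear stochastic system whose internal parameter is learned offline and whose drifting linear parameter is adapted online. Their bound multiplies the noise level by more than four, relies on mixing conditions, and need not vanish under distribution shift. We construct a two-stage predictor whose noise coefficient is one, and we bound the two remaining costs from above and below. The cost of drift is determined up to a universal constant, jointly in the dimension, the path length, the noise amplitude and the noise energy. For the squared loss, this removes the logarithmic losses in the best known dynamic regret bound and adds the sharp dependence on the noise. The cost of the internal parameter is bounded without any mixing condition. With $N$ training trajectories, it is governed by the power of the best level-$1/N$ test of the source law against the target law.

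## 1. Introduction

### 1.1. Background

A common way to predict an uncertain system is to train nonlinear features on historical trajectories and to adapt their linear coefficients during operation. Li and Guo [1] analyzed this scheme for the target system

$$y_{t+1}=\beta_t^\tau\phi_t(\alpha^*,x_t)+w_{t+1}.\tag{1.1}$$

They estimate $\alpha^*\in\mathbb R^n$ from $N$ source trajectories, freeze the estimate, and track $\beta_t\in\mathbb R^m$ by a meta-LMS algorithm. Up to constants in the second term, their main theorem bounds the mean squared prediction error by

$$J_T\le c_d\sigma_T^2+\mathcal N_d\Big\{\delta_T+\delta_T^2+\frac1T+L_1\Big(\frac{\log NT}{NT^{1-b_2}}+\frac{D(P\|P')}{T^{1-b_2'}}+\varepsilon^*\Big)+L_{0,T}\Big\}.\tag{1.2}$$

Here $c_d>4$ and $\mathcal N_d=O(d)$ depend on a design parameter $d$. The quantities $\sigma_T^2$, $\delta_T$ and $\varepsilon^*$ are the noise level, the root mean square drift and the optimization error. The source and target regressor trajectories have laws $P,P'$ and mixing exponents $b_2,b_2'<1$, and $L_1,L_{0,T}$ measure the mismatch between the two systems.

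The online part of this problem is a dynamic regret problem, for which sharper bounds are available. For exp-concave losses and path length $V$, Baby and Wang [3] obtained the order $T^{1/3}V^{2/3}$. The dimension factor was reduced to $m$ in [4] and to $m^{2/3}$ in [5, 6]. The best bound we know is that of Y. Li et al. [2]:

$$O\Big(m\log^2T+\min\big\{m^{1/3}T^{1/3}V^{2/3}\log^{4/3}T,\ \sqrt{T(1+V)},\ T\big\}\Big).\tag{1.3}$$

They show that it is optimal up to logarithms when $T\gtrsim m^2$. It does not decrease with the noise. The bounds of [7, 8] do, but have a square-root dependence on $V$.

For the offline part, the role of mixing can be weakened under hypercontractivity [9], and avoided for suitable models observed along many trajectories [10, 11]. Related trajectory-level arguments for the logarithmic loss appear in [12, 13], the latter using a Bayesian learner. Purely online nonlinear least squares with a constant parameter is studied in [14]. These results do not cover a drifting parameter together with a shifted trajectory law.

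### 1.2. Contributions

We improve (1.2) in three respects.

**(i) Offline-learning phase.** We pass a distribution over $\alpha$ to the online phase. For martingale noise and features that are bounded and Lipschitz in $\alpha$, the resulting cost has order $\frac{n\log NT}{T}\mathrm{Pow}(1/N)$ plus a mismatch term, where $\mathrm{Pow}\le1$ is the Neyman–Pearson power function of $(P,P')$. No mixing is assumed.

**(ii) Online-adaptation phase.** Under the assumptions of [1], we replace $c_d$ by $1$ and obtain the exact order of the tracking cost. The bound has none of the logarithmic losses of (1.3), holds in every dimension, and decreases optimally with the noise.

**(iii) Optimality.** We prove a matching lower bound for tracking, and one for the offline cost that matches except for the argument of a logarithm. We also show that no method that freezes its features can achieve (i).

These are statistical guarantees. Our predictor does not run in polynomial time, whereas the algorithm of [2] is efficient and covers all exp-concave losses.

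Section 2 gives the model and the algorithms, and Section 3 the results. The theorems are proved in Section 4, and the supporting results in the appendices.

## 2. Problem Formulation

### 2.1. Notation

The letters $C,c$ denote positive universal constants. Sums over $t$ run from $0$ to $T-1$ unless indicated. We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\mathbb B$ for the unit ball of $\mathbb R^m$, and $\Pi_{\mathcal K}$ for projection onto $\mathcal K$. The dead-zone function is $[z]_a=\mathrm{sgn}(z)(|z|-a)_+$. All model functions are Borel.

**Definition 2.1.** The power function of $(P,P')$ is

$$\mathrm{Pow}(a)=\sup\{\mathbb E_{P'}\chi:\ 0\le\chi\le1,\ \mathbb E_P\chi\le a\}.$$

**Definition 2.2.** For a probability measure $\nu$ and a bounded function $g$, let $\Phi_\nu[g]=-\log\int e^{-g}d\nu$.

The functional $\Phi_\nu[g]$ is nondecreasing in $g$, commutes with adding constants, and is convex in $\nu$. If $\nu'\le k\nu$, then $\Phi_\nu\le\log k+\Phi_{\nu'}$. The Jensen and Cauchy–Schwarz inequalities give

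$$\Phi_\nu[kg]\le k\Phi_\nu[g]\quad(k\ge1),\qquad \Phi_\nu[g]+\Phi_\nu[g']\le2\Phi_\nu\big[\tfrac{g+g'}2\big],\tag{2.1}$$

$$\Phi_\nu[g]\le\log\frac1{\nu(E)}+\frac1{\nu(E)}\int_Eg\,d\nu.\tag{2.2}$$

### 2.2. Offline-learning phase

The training data come from

$$y_{t+1,i}=f_t(\alpha^*,x_{t,i})+v_{t+1,i},\qquad 0\le t<T,\quad 1\le i\le N.$$

The known environmental parameter of the source is absorbed into $f_t$. The parameter $\alpha^*$ lies in a known compact convex set $\mathcal M\subset\mathbb R^n$ of diameter $2R_{\mathcal M}$.

**Assumption 2.1.** The $N$ trajectories are independent, and each $X_i=x_{0:T-1,i}$ has law $P$. Each $f_t(\cdot,x)$ is $L$-Lipschitz. For all real $s$,

$$\mathbb E[e^{sv_{t+1,i}}\mid x_{0:t,i},v_{1:t,i}]\le e^{s^2\sigma_v^2/2}.$$

Dependence within a trajectory is unrestricted.

Let $\hat\alpha\in\mathcal M$ be any offline estimate, such as the approximate least-squares estimate of [1]. Let $\nu_0$ be the uniform distribution on $\mathcal M$ within its affine hull. Set $\eta=1/(8(1+\sigma_v^2))$ and

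$$d\nu_i\propto\exp\Big(-\eta\sum_{j\le i}\sum_t\big(y_{t+1,j}-f_t(\alpha,x_{t,j})\big)^2\Big)d\nu_0,\qquad \bar\nu=\frac1N\sum_{i=0}^{N-1}\nu_i.$$

We measure the complexity of $\mathcal M$ by

$$\Lambda(u)=n\log\big(2+(1+LR_{\mathcal M})^2u/n\big).$$

Take $s=\min\{1,n/((1+LR_{\mathcal M})^2u)\}$. The set $E_u=\alpha^*+s(\mathcal M-\alpha^*)\subset\mathcal M$ has $\nu_0(E_u)\ge s^n$. Hence, for $\alpha\in E_u$,

$$\log\frac1{\nu_0(E_u)}\le\Lambda(u),\qquad uL\|\alpha-\alpha^*\|\le2n,\qquad uL^2\|\alpha-\alpha^*\|^2\le4n.\tag{2.3}$$

### 2.3. Online-adaptation phase

The target is (1.1), with $\beta_t$ deterministic and unknown. The trajectory $X'=x_{0:T-1}$ has law $P'$. A prediction $y^{\rm pred}_{t+1}$ may use the training data, $x_{0:t}$ and $y_{1:t}$. Put

$$J_T=\frac1T\sum_t\mathbb E(y_{t+1}-y_{t+1}^{\rm pred})^2,\qquad \sigma_T^2=\frac1T\sum_t\mathbb Ew_{t+1}^2,\qquad V_T=\sum_{t=0}^{T-2}\|\beta_{t+1}-\beta_t\|.$$

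Note that $V_T\le T\delta_T$.

**Assumption 2.2.** The quantities $\|\beta_t\|$, $\|\phi_t(\hat\alpha,x_t)\|$ and $|\beta_t^\tau\phi_t(\alpha^*,x_t)|$ are at most $1$. Also $|w_{t+1}|\le W$ for a known $W\in(0,1]$.

These are the boundedness conditions of [1] after a change of units. Indeed, if the four known bounds are $B,A,M_f,W_{\max}$, enlarge $A$ until $AB\ge\max\{M_f,W_{\max}\}$. Then divide the coefficients by $B$, the features by $A$ and all outputs by $AB$.

Parts (b) and (c) of the main theorem also use the following condition, which [1] does not impose.

**Assumption 2.3.** For all $\alpha\in\mathcal M$, $\|\phi_t(\alpha,x_t)\|\le1$. The map $\alpha\mapsto\beta_t^\tau\phi_t(\alpha,x_t)$ is $L$-Lipschitz.

Define $\varepsilon_t(\alpha)=\beta_t^\tau(\phi_t(\alpha^*,x_t)-\phi_t(\alpha,x_t))$ and

$$G'(\alpha)=\sum_t\varepsilon_t(\alpha)^2,\qquad G(\alpha,x_{0:T-1})=\sum_t\big(f_t(\alpha,x_t)-f_t(\alpha^*,x_t)\big)^2.$$

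For any $L_1\ge1$, let

$$\mathcal E_T=\frac1T\mathbb EG'(\hat\alpha),\qquad \Delta=\sup_{\alpha\in\mathcal M}\big(G'(\alpha)-L_1G(\alpha,X')\big)_+,\qquad \bar L_0=\frac{\mathbb E\Delta}T.$$

Thus $\bar L_0$ is a version of the offset $L_{0,T}$ of [1] that is uniform in $\alpha$. It vanishes, for example, when $f_t=\beta_t^{0\tau}\phi_t$ and $\beta_t=k_t\beta_t^0$ with $k_t^2\le L_1$.

**LMS filters.** Given features $\varphi_t\in\mathbb B$, an LMS filter with domain $\mathcal K$, dead zone $a$ and steps $\mu_t$ predicts $\theta_t^\tau\varphi_t$ and updates

$$\theta_{t+1}=\Pi_{\mathcal K}\big(\theta_t+\mu_t[e_t]_a\varphi_t\big),\qquad e_t=y_{t+1}-\theta_t^\tau\varphi_t.$$

For $\theta\in\mathbb B$ and $r>0$, the *local filter* $F(\theta,r)$ starts from $\theta$ and uses

$$a=0,\qquad \mathcal K=\mathbb B\cap\mathbb B(\theta,r),\qquad \mu_t=\rho\Big(\rho^2+\sum_{u\le t}e_u^2\Big)^{-1/2},\qquad \rho=\min\{r,\sqrt r\}.$$

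The sum begins when the filter is started.

**Exponential weighting.** With prior $\nu$ and rate $\lambda$, this rule predicts the weighted mean of a family of experts. An update multiplies each weight by $\exp(-\lambda\cdot\text{squared error})$ and renormalizes. The following bound is standard [15, Chapter 3].

**Lemma 2.3.** Suppose that updates are made exactly in the rounds of a set $\mathcal T$, and that all experts have errors at most $(2\lambda)^{-1/2}$ in absolute value in these rounds. Then the total squared error on $\mathcal T$ is at most $\lambda^{-1}\Phi_\nu[\lambda\mathcal L]$, where $\mathcal L$ is an expert's total squared error on $\mathcal T$.

Throughout the paper, $\omega=mW^2$.

**Algorithm 2.1 (tracker for given features).**

1. Run two pilot LMS filters from $0$, with domain $\mathbb B$ and step $1/2$. Call their predictions $p_t$ (dead zone $W$) and $q_t$ (dead zone $0$).
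2. For each level $j\ge0$, put $h=2^{-j}$ and fix a maximal $h$-separated set $\mathcal C_j\subset\mathbb B$. Divide time into consecutive blocks. A block is closed as soon as the sum of $(y_{t+1}-q_t)^2$ over it reaches $\omega^2/h^2$.
3. Define a prior $\varpi$ on two kinds of experts.
   - For each integer $k\ge1$, the filter $F(0,k)$, run from time $0$, has mass $2^{-k-1}$.
   - Level $j$ has mass $2^{-j-2}$. Within it, draw $c_1$ uniformly from $\mathcal C_j$. For $b=1,2,\dots$, draw an integer $k_b\ge1$ with probability $2^{-k_b}$, toss a fair coin, and draw $c_{b+1}$ uniformly from $\mathcal C_j\cap\mathbb B(c_b,k_bh)$. According to the coin, the expert either copies $q_t$ throughout block $b$ or runs a fresh $F(c_b,k_bh)$ there.
4. Clip every expert's prediction to $[p_t-2W,p_t+2W]$. Combine the clipped predictions by exponential weighting with prior $\varpi$ and rate $1/(32W^2)$. Update the weights only when $|y_{t+1}-p_t|\le2W$. Clipping does not affect the filters' own recursions.

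**Algorithm 2.2 (two-stage prediction).** For each $\alpha\in\mathcal M$, run Algorithm 2.1 on the features $\Pi_{\mathbb B}\phi_t(\alpha,x_t)$. Combine these trackers by exponential weighting with rate $1/18$ and prior $(\hat\nu+\nu_0+\bar\nu)/3$, where $\hat\nu$ is the point mass at $\hat\alpha$.

The algorithms need no knowledge of $V_T$, $\sigma_T$, $L$, $L_1$, $P$ or $P'$.

## 3. Main Results

### 3.1. Generalization Lemma and Tracking Lemma

The first lemma says that $\bar\nu$ is a good prior for a fresh source trajectory. It is proved in Appendix A.

**Lemma 3.1 (Generalization Lemma).** Under Assumption 2.1, if $X\sim P$ is independent of the training data, then

$$\mathbb E\,\Phi_{\bar\nu}[\eta G(\cdot,X)]\le\frac{4\Lambda(NT)}N.$$

The proof applies the progressive mixture argument [16] to whole trajectories, with tempered posteriors as in [17].

The tracking cost for noise energy $S$ and path length $V$ is

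$$\mathcal R(S,V)=1+V+\omega\log\Big(1+\frac{\sqrt S}\omega\Big)+\min\big\{(\omega SV^2)^{1/3},\ (SV)^{1/2}\big\}.\tag{3.1}$$

As a function of $S$, the sum of the last two terms is nondecreasing, concave and zero at $0$, hence subadditive. It is also at most $\sqrt S+\sqrt{SV}\le S+1+V$. Therefore

$$\mathcal R(2S+u,V)\le2\mathcal R(S,V)+u\qquad(u\ge0).\tag{3.2}$$

**Lemma 3.2 (Tracking Lemma).** Let $\varphi_t,\beta_t\in\mathbb B$ and $y_{t+1}\in[-2,2]$ be arbitrary sequences. Put $z_t=y_{t+1}-\beta_t^\tau\varphi_t$ and $Z=\sum_tz_t^2$. The predictions $\hat y_{t+1}$ of Algorithm 2.1 lie in $[-1,1]$, and for every $T$,

$$\sum_t(y_{t+1}-\hat y_{t+1})^2\le Z+32\sum_t[z_t]_W^2+C\,\mathcal R(Z,V_T).$$

The proof is in Appendix B.

**Remark 3.3.** Divide the features and outputs by $3$ and take $W=1$. The dead-zone term then vanishes for every comparator. The dynamic regret of bounded online linear regression is consequently

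$$O\Big(m\log\big(1+\sqrt T/m\big)+\min\big\{m^{1/3}T^{1/3}V^{2/3},\sqrt{TV}\big\}\Big).$$

This improves (1.3) for the squared loss. The lemma further replaces $T$ by the comparator's loss and $m$ by $mW^2$, at the additive cost $1+V$.

**Remark 3.4.** Several ingredients of the tracker are known: projected gradient tracking [18], self-tuned steps [19], dead zones [20], and exponential weighting over a net with a gradient method near each net point [21]. The sharp rate comes from three further choices. Coding each center relative to the previous one removes the logarithm from the drift term. Measuring time by the loss of $q_t$ replaces the horizon by the noise energy. Clipping around $p_t$ permits a learning rate of order $W^{-2}$.

### 3.2. Theorems on the prediction ability

**Theorem 3.5.** Under Assumption 2.2, Algorithm 2.2 satisfies

$$J_T\le\sigma_T^2+\frac CT\,\mathcal R(T\sigma_T^2,V_T)+J_{\rm off},\tag{3.3}$$

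where $J_{\rm off}$ may be taken as the smallest of the applicable quantities below.

**(a)** With no further assumption,

$$J_{\rm off}=2\sigma_T\sqrt{\mathcal E_T}+C\mathcal E_T.$$

**(b)** Under Assumption 2.3,

$$J_{\rm off}=C\Lambda(T)/T.$$

**(c)** Suppose that Assumptions 2.1 and 2.3 hold and that $X'$ is independent of the training data. Suppose also that $w_{t+1}$ has mean zero given the training data, $x_{0:t}$ and $w_{1:t}$. Then, for every $L_1\ge1$,

$$J_{\rm off}=C\,\frac{\Lambda(NT)}T\,\mathrm{Pow}\Big(\frac{L_1(1+\sigma_v^2)}N\Big)+C\bar L_0.$$

**Remark 3.6.** Part (a) gives, simultaneously for all $\gamma\in(0,1]$,

$$J_T\le(1+\gamma)\sigma_T^2+C\gamma^{-1}\big(\delta_T+T^{-1}+\mathcal E_T\big).$$

In [1], the terms of (1.2) involving $L_1$ and $L_{0,T}$ arise as a bound on $\mathcal E_T$. Thus (a) already recovers (1.2), up to constants and under the same assumptions, with $1+\gamma$ in place of $c_d>4$.

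For a fixed model class, part (b) gives

$$J_T\le\sigma_T^2+O\big(\delta_T^{2/3}+T^{-1}\log T\big)$$

for arbitrary bounded disturbances, whatever the shift, mismatch and optimization error. In (1.2), each of these three can leave a nonvanishing term.

**Remark 3.7.** If $dP'/dP\le K$, then $\mathrm{Pow}(a)\le Ka$. For fixed $K,L_1,\sigma_v$, the first term in (c) then has order $\Lambda(NT)/(NT)$, as if all $NT$ samples were independent.

More generally, let $p,p'$ be densities of $P,P'$. The triangle inequality gives $\sqrt{\mathbb E_{P'}\chi}\le\sqrt{\mathbb E_P\chi}+\|\sqrt p-\sqrt{p'}\|_2$. Since $\|\sqrt p-\sqrt{p'}\|_2^2\le D(P\|P')$,

$$\mathrm{Pow}(a)\le\min\{1,\ 2a+2D(P\|P')\}.$$

Both mixing exponents of (1.2) therefore disappear, at the price of a factor $\Lambda(NT)$ on the divergence.

The next theorem bounds both costs from below. All disturbances in it are martingale differences.

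**Theorem 3.8.**

**(a)** Let $m,T\ge1$, $W\in(0,1]$, $0\le S\le TW^2$ and $0\le V\le2(T-1)$. There are deterministic features in $\mathbb B$, not depending on $\alpha$, with the following property. For every predictor, some target system satisfying Assumption 2.2, $T\sigma_T^2\le S$ and $V_T\le V$ has

$$J_T-\sigma_T^2\ge c\,\mathcal R(S,V)/T.$$

**(b)** Let $T\ge n$ and $N\ge1$, and let $Q,Q'$ be any two laws on a Euclidean space. There is a model satisfying the hypotheses of Theorem 3.5(c), with

$$m=W=L=R_{\mathcal M}=\sigma_v=L_1=1,\qquad V_T=\bar L_0=0,$$

in which $(P,P')$ has the same power function as $(Q,Q')$. For every predictor, some $\alpha^*$ in this model gives

$$J_T-\sigma_T^2\ge c\,\frac{\Lambda(T)}T\,\mathrm{Pow}(1/N).$$

**Corollary 3.9.** Fix $q\ge1$. Let $T\ge n$, $N\le(T/n)^q$, $0\le V\le2(T-1)$ and $b\in[1/N,1]$. Consider all systems satisfying the hypotheses of Theorem 3.5(c) with $W=L=R_{\mathcal M}=\sigma_v=L_1=1$, $\bar L_0=0$, $V_T\le V$ and $\mathrm{Pow}(1/N)\le b$. Up to constants depending only on $q$, the minimax value of $J_T-\sigma_T^2$ is

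$$\frac mT\log\Big(1+\frac{\sqrt T}m\Big)+\min\Big\{m^{1/3}\Big(\frac VT\Big)^{2/3},\Big(\frac VT\Big)^{1/2}\Big\}+\frac{bn}T\log\Big(2+\frac Tn\Big).$$

### 3.3. Further discussions

**(i) Why must the internal parameter stay adaptive?** Call a predictor *frozen* if it sees the target regressors only through $\phi_t(\hat\alpha,x_t)$, for an offline estimate $\hat\alpha\in\mathcal M$. The algorithm of [1] is frozen. The next result shows that no analysis of such an algorithm can give Theorem 3.5(c).

**Proposition 3.10.** For all $N,T$, there is a noiseless model with $n=m=1$, $P=P'$ and no drift or mismatch, in which every frozen predictor has $J_T\ge1/(384N)$ for some $\alpha^*$. In the same model, Algorithm 2.2 has $J_T\le C(1+N^{-1}\log(2+NT))/T$ for all $\alpha^*$.

**(ii) How much is the offline phase worth?** The proof of Theorem 3.8(b) shows that a predictor ignoring the training data can be forced to pay $c\Lambda(T)/T$. When $P=P'$, Theorem 3.5(c) divides this cost by $N$, up to the logarithm. Under a shift, the factor $1/N$ becomes $\mathrm{Pow}(1/N)$. This is the largest target probability of a randomized event rare enough to be missed by $N$ source trajectories.

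## 4. Proofs of the main theorems

**Proof of Lemma 2.3.** The function $x\mapsto e^{-\lambda(y-x)^2}$ is concave where $|y-x|\le(2\lambda)^{-1/2}$. By Jensen's inequality, the loss in an update round is at most $-\lambda^{-1}$ times the logarithm of that round's normalizing factor. The product of these factors is $\int e^{-\lambda\mathcal L}d\nu$. ∎

### 4.1. Proof of Theorem 3.5

Put $\hat S=\sum_tw_{t+1}^2$ and $M'(\alpha)=\sum_tw_{t+1}\varepsilon_t(\alpha)$. Let $\mathcal L(\alpha)$ be the total loss of the tracker indexed by $\alpha$.

Suppose that the features of $\alpha$ lie in $\mathbb B$. Lemma 3.2 then applies with $z_t=w_{t+1}+\varepsilon_t(\alpha)$. We have $|[z_t]_W|\le|\varepsilon_t(\alpha)|$ and $Z=\hat S+2M'+G'\le2\hat S+2G'$. By (3.2), for a universal $C_1$,

$$\mathcal L(\alpha)\le\hat S+C\mathcal R(\hat S,V_T)+2M'(\alpha)+C_1G'(\alpha).$$

All trackers have errors at most $3$, so Lemma 2.3 applies with $\lambda=1/18$. Each of the measures $\hat\nu$, $\nu_0$ and $\tilde\nu=(\nu_0+\bar\nu)/2$ is at most three times the prior. Since $\mathcal R\ge1$ and $\mathcal R$ is concave in its first argument,

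$$T(J_T-\sigma_T^2)\le C\mathcal R(T\sigma_T^2,V_T)+\lambda^{-1}\mathbb E\,\Phi_\nu[g],\qquad g=\lambda(2M'+C_1G').\tag{4.1}$$

This holds for $\nu=\hat\nu$. Under Assumption 2.3 it also holds for $\nu=\nu_0$ and $\nu=\tilde\nu$.

**(a)** Take $\nu=\hat\nu$ and use $\mathbb EM'(\hat\alpha)\le T\sigma_T\sqrt{\mathcal E_T}$.

**(b)** Take $\nu=\nu_0$. By (2.3), $|M'|\le2n$ and $G'\le4n$ on $E_T$. Now (2.2) gives $\Phi_{\nu_0}[g]\le C\Lambda(T)$.

**(c)** Take $\nu=\tilde\nu$ and put $g'=2\lambda^2G'-2\lambda M'$. For each fixed $\alpha$, Hoeffding's lemma and successive conditioning give

$$\mathbb E[e^{-g'(\alpha)}\mid\text{training data}]\le1.$$

The measure $\tilde\nu$ depends only on the training data, so Fubini's theorem and Jensen's inequality yield $\mathbb E\Phi_{\tilde\nu}[g']\ge0$. Moreover, $(g+g')/2=aG'$ with $a=\lambda C_1/2+\lambda^2$. Hence (2.1) gives

$$\mathbb E\Phi_{\tilde\nu}[g]\le2\,\mathbb E\Phi_{\tilde\nu}[aG'].\tag{4.2}$$

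Write $\Lambda=\Lambda(NT)$ and $\kappa=L_1(1+\sigma_v^2)\ge1$. As in (b), $\Phi_{\nu_0}[aG']\le C\Lambda$. We also have

$$aG'\le a\Delta+(1+8a)\kappa\,\eta G(\cdot,X').$$

Using both components of $\tilde\nu$ and the first inequality of (2.1), we obtain

$$\Phi_{\tilde\nu}[aG']\le\log2+a\Delta+C\min\big\{4\Lambda,\ \kappa\,\Phi_{\bar\nu}[\eta G(\cdot,X')]\big\}.\tag{4.3}$$

For a fixed trajectory $X$, let $\psi(X)\ge0$ be the expectation of $\Phi_{\bar\nu}[\eta G(\cdot,X)]$ over the training data. Define the test

$$\chi(X)=\min\{1,\ \kappa\psi(X)/(4\Lambda)\}.$$

Lemma 3.1 gives $\mathbb E_P\chi\le\kappa/N$, and therefore $\mathbb E_{P'}\chi\le\mathrm{Pow}(\kappa/N)$.

Since $X'$ is independent of the training data, Jensen's inequality bounds the expectation of the minimum in (4.3) by $4\Lambda\,\mathbb E_{P'}\chi$. Substitute this into (4.2) and (4.1), and absorb $\log2$ into $\mathcal R$. ∎

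### 4.2. Proof of Theorem 3.8

For martingale difference disturbances,

$$T(J_T-\sigma_T^2)=\sum_t\mathbb E\big(y_{t+1}^{\rm pred}-\beta_t^\tau\phi_t(\alpha^*,x_t)\big)^2.$$

We call this the excess loss and bound its average under a prior.

**(a)** Fix $\alpha^*$ and a source system, so that the training data carry no information about $\beta_t$. Write (3.1) as $(1+V)+\mathcal R_1+\mathcal R_2$, where $\mathcal R_1$ is the logarithmic term. It suffices to give a design for each of the three terms.

*The term $1+V$.* Let every feature be the first coordinate vector $\mathbf e_1$, with no noise. Let $\beta_t=\pm\mathbf e_1$ with independent fair signs for $t\le\lfloor V/2\rfloor$, and keep it constant afterwards. The excess loss is at least $\lfloor V/2\rfloor+1\ge(1+V)/3$.

*A design for the other two terms.* Take integers $K\ge1$ and $1\le k\le m$, and a number $\gamma>0$. With $u=kW^2$, assume

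$$Ku\le S,\qquad\gamma\le\tfrac1{16},\qquad\gamma u\le1,\qquad2(K-1)\sqrt{\gamma u}\le V.\tag{4.4}$$

Use $K$ epochs. In each, present every one of $\mathbf e_1,\dots,\mathbf e_k$ exactly $\ell=\lfloor S/(Ku)\rfloor$ times. This takes at most $S/W^2\le T$ rounds. Afterwards, set the features and the noise to zero and keep $\beta_t$ fixed.

Let $a=W\sqrt\gamma$. At the start of each epoch, draw the first $k$ coordinates of $\beta_t$ independently from the density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. The other coordinates are zero. When the presented coordinate has value $\theta$, the output is an independent variable in $\{\pm W/2\}$ with mean $\theta$. By (4.4), all constraints in the theorem hold.

The van Trees inequality [22] states that, for a regular model and an absolutely continuous prior density vanishing at its endpoints, the Bayes mean squared error is at least the reciprocal of the sum of the mean Fisher information and the prior information. Here one observation has information $(W^2/4-\theta^2)^{-1}\le16/(3W^2)$, and the prior has information $\pi^2/a^2$. Observations from other coordinates or epochs are independent of $\theta$ and of its observations.

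After $i$ observations of $\theta$, the error is thus at least $W^2/(10(i+1/\gamma))$. Sum over $i<\ell$ and over all coordinates and epochs. Since $\ell\ge S/(2Ku)$, the excess loss is at least

$$\frac{Ku}{10}\log\Big(1+\frac{\gamma S}{2Ku}\Big).\tag{4.5}$$

*The term $\mathcal R_1$.* If $S<1$, then $\mathcal R_1\le1$, which is already covered. Otherwise take

$$K=1,\qquad k=\min\{m,\lfloor\sqrt S/W^2\rfloor\},\qquad \gamma=1/(16\sqrt S).$$

Then $u\le\sqrt S$, so (4.4) holds. The bound (4.5) is at least $\frac u{320}\log(1+\sqrt S/u)$. Either $u=\omega$, or $\sqrt S/2\le u\le\sqrt S$. Since $\mathcal R_1\le\sqrt S$, both cases give at least $c\mathcal R_1$.

*The term $\mathcal R_2$.* If $V=0$ or $S<V$, then $\mathcal R_2\le V$, which is already covered. Otherwise take $k=\min\{m,\lfloor\sqrt{S/V}/W^2\rfloor\}$. Then $u$ lies between $\frac12\min\{\omega,\sqrt{S/V}\}$ and $\min\{\omega,\sqrt{S/V}\}$. Hence $\Gamma=(uSV^2)^{1/3}$ satisfies

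$$\mathcal R_2/2\le\Gamma\le\sqrt{SV}\le S.$$

If $\Gamma<u$, then $V\sqrt S<u\le\sqrt{S/V}$, so $V<1$. In that case $\Gamma\le\min\{\omega,\sqrt S\}\le\mathcal R_1/\log2$, which is already covered.

If $\Gamma\ge u$, take $K=\lfloor\Gamma/u\rfloor$ and $\gamma=\Gamma/(16S)$. Then $Ku\le S$, $\gamma\le1/16$ and $\gamma u\le1/16$. Also

$$2K\sqrt{\gamma u}\le\tfrac12\sqrt{\Gamma^3/(uS)}=V/2.$$

So (4.4) holds, and (4.5) is at least $\frac\Gamma{20}\log\frac{33}{32}$.

**(b)** Let $\mathcal M$ be the unit ball of $\mathbb R^n$, and set

$$\ell=\lfloor\sqrt{T/n}\rfloor,\qquad k=n\lfloor1+\tfrac12\log_2\ell\rfloor,\qquad a=1/(8\sqrt\ell).$$

Then $k\ell\le n\ell^2\le T$ and $k\ge c\Lambda(T)$.

A maximal $2a$-separated subset of $\mathcal M$ has at least $(2a)^{-n}\ge2^k$ points. Label $2^k$ of them by the vectors of $\{\pm a\}^k$. Each label coordinate $\theta_j$ is $1$-Lipschitz on these points. Extend it to $\mathcal M$ by $\min_{\alpha'}(\theta_j(\alpha')+\|\alpha-\alpha'\|)$, the minimum being over labeled points, and clip to $[-a,a]$. The extension is again $1$-Lipschitz.

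Choose a test $\chi$ with $\mathbb E_Q\chi\le1/N$ and $\mathbb E_{Q'}\chi\ge\mathrm{Pow}(1/N)/2$. Let $x_t=(\zeta,U)$ be constant along each trajectory. Here $U$ is an independent uniform variable on $[0,1]$, and $\zeta$ has law $Q$ in the source and $Q'$ in the target. This leaves the power function unchanged. The event $O=\{U\le\chi(\zeta)/2\}$ satisfies

$$P(O)\le1/(2N),\qquad P'(O)\ge\mathrm{Pow}(1/N)/4.$$

Put $\beta_t=1$. For $1\le j\le k$ and $(j-1)\ell\le t<j\ell$, let $f_t=\phi_t=\mathbf 1_O\,\theta_j(\alpha)$. For later $t$, let both be zero. The source noise is independent standard normal. The target outputs are conditionally independent, take values in $\{\pm1/2\}$, and have mean $\phi_t(\alpha^*,x_t)$. Draw $\alpha^*$ uniformly from the labeled points.

With probability at least $\mathrm{Pow}(1/N)/8$, the target trajectory lies in $O$ and no training trajectory does. This event is independent of $\alpha^*$. On it, the training data are independent of $\alpha^*$ as well.

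The two possible laws of one output from group $j$ have KL divergence $2a\log\frac{1+2a}{1-2a}\le16a^2$. By Pinsker's inequality, the laws of at most $\ell$ such outputs have total variation distance at most $1/2$. Since $\frac12((x-a)^2+(x+a)^2)\ge a^2$ for all $x$, each of the first $k\ell$ rounds has Bayes excess loss at least $a^2/2$. The conditional excess loss is therefore at least $k/128$, which proves (b). ∎

## 5. Concluding Remarks

We have determined the exact order of the tracking cost, and shown that without mixing the worst-case value of offline data is described by a testing power function. Three questions remain:

- The offline upper and lower bounds contain $\Lambda(NT)$ and $\Lambda(T)$. These differ in order when $N$ is superpolynomial in $T/n$.
- Theorem 3.5(c) requires martingale noise, unlike parts (a) and (b).
- We do not know whether the rate (3.1) can be attained in polynomial time.

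## Appendix A. Proof of Generalization Lemma 3.1

Put $G_i=G(\cdot,X_i)$ and

$$M_i(\alpha)=\sum_tv_{t+1,i}\big(f_t(\alpha,x_{t,i})-f_t(\alpha^*,x_{t,i})\big).$$

On trajectory $i$, the squared loss of $\alpha$ minus that of $\alpha^*$ is $D_i=G_i-2M_i$. Hence $d\nu_i\propto e^{-\eta D_i}d\nu_{i-1}$, and the normalizing factors telescope:

$$\sum_{i=1}^N\Phi_{\nu_{i-1}}[\eta D_i]=\Phi_{\nu_0}\Big[\eta\sum_{i=1}^ND_i\Big].$$

Apply (2.2) with $E=E_{NT}$, and use (2.3) and $\mathbb EM_i(\alpha)=0$. The right side has expectation at most $\Lambda(NT)+4\eta n\le2\Lambda(NT)$.

For the left side, (2.1) gives

$$\Phi_{\nu_{i-1}}[\eta G_i]+\Phi_{\nu_{i-1}}[\eta G_i-4\eta M_i]\le2\Phi_{\nu_{i-1}}[\eta D_i].$$

Since $8\eta^2\sigma_v^2\le\eta$, successive conditioning gives $\mathbb Ee^{4\eta M_i(\alpha)-\eta G_i(\alpha)}\le1$ for every $\alpha$. Trajectory $i$ is independent of $\nu_{i-1}$. By Jensen's inequality, the second term on the left therefore has nonnegative expectation. By the same independence, $X_i$ may be replaced by $X$ in the expectation of the first term. Thus

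$$\sum_{i=1}^N\mathbb E\Phi_{\nu_{i-1}}[\eta G(\cdot,X)]\le4\Lambda(NT).$$

Convexity of $\Phi_\nu$ in $\nu$ finishes the proof. ∎

## Appendix B. Proof of Tracking Lemma 3.2

Write $V=V_T$ and $Z_W=\sum_t[z_t]_W^2$. All filters predict in $[-1,1]$. A clipped prediction lies between the original prediction and $p_t$, so $\hat y_{t+1}\in[-1,1]$.

**Step 1: one LMS filter.** Consider a filter on an interval $I$, with nonincreasing steps and a closed convex domain $\mathcal K$ of diameter at most $d$. Suppose that $\beta_t\in\mathcal K$ on $I$, with path length $V_I$. We claim that

$$\sum_{t\in I}\big([e_t]_a^2-[z_t]_a^2\big)\le\frac{d^2+2dV_I}{\mu_{\max I}}+\sum_{t\in I}\mu_t[e_t]_a^2.\tag{B.1}$$

The function $[\cdot]_a^2$ is convex with derivative $2[\cdot]_a$, and $e_t-z_t=\varphi_t^\tau(\beta_t-\theta_t)$. Since projection is nonexpansive,

$$[e_t]_a^2-[z_t]_a^2\le2[e_t]_a(e_t-z_t)\le\frac{\|\theta_t-\beta_t\|^2-\|\theta_{t+1}-\beta_t\|^2}{\mu_t}+\mu_t[e_t]_a^2.$$

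For $t<\max I$, we have $\|\theta_{t+1}-\beta_t\|^2\ge\|\theta_{t+1}-\beta_{t+1}\|^2-2d\|\beta_{t+1}-\beta_t\|$. Summation by parts proves (B.1).

For the pilots, $d=2$ and $\mu_t=1/2$. Hence

$$\sum_t(y_{t+1}-q_t)^2\le H:=2Z+16(1+V),\qquad\sum_t[y_{t+1}-p_t]_W^2\le2Z_W+16(1+V).\tag{B.2}$$

Now consider $F(\theta,r)$, with $\beta_t\in\mathbb B(\theta,r)$ on $I$ and $V_I\le r$. We may take $d=2\min\{r,1\}$, so that $d^2+2dV_I\le8\rho^2$. Let $\mathcal L_I=\sum_Ie_t^2$, $Z_I=\sum_Iz_t^2$ and $x=(\rho^2+\mathcal L_I)^{1/2}$.

Comparison with an integral gives $\sum_I\mu_te_t^2\le2\rho x$, so (B.1) yields $\mathcal L_I\le Z_I+10\rho x$. Thus $x^2\le\rho^2+Z_I+10\rho x$, which implies $x\le11\rho+\sqrt{Z_I}$. Consequently,

$$\mathcal L_I\le Z_I+10\rho\sqrt{Z_I}+110\rho^2.\tag{B.3}$$

**Step 2: aggregation.** In an update round, $y_{t+1}$ lies in the clipping window. Clipping therefore does not increase any error, and all clipped errors are at most $4W$. In any other round,

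$$|y_{t+1}-\hat y_{t+1}|\le|y_{t+1}-p_t|+2W\le4\,\big|[y_{t+1}-p_t]_W\big|.$$

Let $E$ be a set of experts that make identical predictions before time $T$, with total unclipped loss $\mathcal L_E$. Lemma 2.3, (2.2) and (B.2) give

$$\sum_t(y_{t+1}-\hat y_{t+1})^2\le\mathcal L_E+32W^2\log\frac1{\varpi(E)}+32Z_W+256(1+V).$$

By (3.2), $\mathcal R(H,V)\le18\mathcal R(Z,V)$. It remains to find $E$ such that

$$\mathcal L_E+32W^2\log\frac1{\varpi(E)}\le Z+C\mathcal R(H,V).\tag{B.4}$$

All inequalities hold for each individual sequence, so $E$ may depend on the whole sequence.

**Step 3: the case $H<\omega^2\max\{1,V\}$.** Take the expert $F(0,k)$ with $k=\lceil\max\{1,V\}\rceil$. By (B.3), $Z\le H$ and $W\le1$, the left side of (B.4) is at most

$$Z+C\sqrt{H\max\{1,V\}}+C(1+V).$$

If $V\ge1$, then $H<\omega^2V$, so the minimum in $\mathcal R(H,V)$ equals $\sqrt{HV}$. If $V<1$, then $\sqrt H<\omega$, so $\omega\log(1+\sqrt H/\omega)\ge\sqrt H\log2$. Either way, (B.4) holds.

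**Step 4: the case $H\ge\omega^2\max\{1,V\}$.** Here

$$h_*=\max\big\{(\omega^2V/H)^{1/3},\ \omega/\sqrt H\big\}\le1.$$

Choose the level $j$ with $h=2^{-j}\in(h_*/2,h_*]$. Let $I_1,\dots,I_K$ be its blocks within $\{0,\dots,T-1\}$. Let $H_b$ be the loss of $q_t$ on $I_b$.

The first $K-1$ blocks are complete, so (B.2) gives $(K-1)\omega^2/h^2\le H$. A single round contributes at most $9$ to $H_b$. Hence

$$Kh\le h+\frac{Hh^3}{\omega^2}\le V+2h,\qquad\sqrt{H_b}\le\frac\omega h+3.\tag{B.5}$$

Let $V_b$ be the path length on $I_b$, including the step into the next block when $b<K$. Choose $c_b\in\mathcal C_j$ within distance $h$ of $\beta_{\min I_b}$, and set

$$k_b=\lceil V_b/h\rceil+2,\qquad r_b=k_bh.$$

The ball $\mathbb B(c_b,r_b)$ contains all $\beta_t$ with $t\in I_b$, and it contains $c_{b+1}$ when $b<K$. Also $V_b\le r_b$, and (B.5) gives

$$\sum_br_b\le V+3Kh\le4V+6h.$$

Choose the coins as follows. If $Z_{I_b}\ge H_b$, copy $q_t$ on block $b$, which costs at most $Z_{I_b}$. Otherwise run $F(c_b,r_b)$. In the latter case, use (B.3) with $Z_{I_b}<H_b$, $\rho\le r_b$ and $\rho^2\le r_b$. By (B.5), the block loss in both cases is at most

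$$Z_{I_b}+r_b(10\omega/h+140).$$

Let $E$ consist of the experts making these choices in the first $K$ blocks. Volume comparison gives

$$|\mathcal C_j|\le(3/h)^m,\qquad|\mathcal C_j\cap\mathbb B(c_b,k_bh)|\le(2k_b+1)^m\le3^{mk_b}.$$

Therefore

$$\log\frac1{\varpi(E)}\le\log\frac4h+m\log\frac3h+\sum_b\big((k_b+1)\log2+mk_b\log3\big)\le2m\log\frac4h+\frac{3m}h\sum_br_b.$$

The left side of (B.4) is thus at most

$$Z+\Big(\frac{106\,\omega}h+140\Big)(4V+6h)+64\,\omega\log\frac4h\ \le\ Z+C\Big(1+V+\frac{\omega V}h+\omega\log\frac4h\Big).$$

Since $h>h_*/2$ and $\sqrt H\ge\omega$,

$$\frac{\omega V}h\le2(\omega HV^2)^{1/3},\qquad\frac4h\le\frac{8\sqrt H}\omega\le\Big(1+\frac{\sqrt H}\omega\Big)^3.$$

Finally, $H\ge\omega^2V$ implies that the minimum in $\mathcal R(H,V)$ equals $(\omega HV^2)^{1/3}$. This proves (B.4). ∎

## Appendix C. Proofs of Corollary 3.9 and Proposition 3.10

### C.1. Proof of Corollary 3.9

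Halving a test shows that $\mathrm{Pow}(2/N)\le2b$. Also $\sigma_T\le1$ and $\Lambda(NT)\le(q+1)\Lambda(T)$. The upper bound now follows from Theorem 3.5(c), because for $W=1$ and $V\le2T$ the term $1+V$ is at most a constant times the other terms of $\mathcal R(T,V)$.

For the lower bound, apply Theorem 3.8(a) with $W=1$, $S=T$ and $P=P'$. Apply Theorem 3.8(b) with $Q=\mathrm{Bernoulli}(1/N)$ and $Q'=\mathrm{Bernoulli}(b)$, padding the feature with zeros. For this pair, $\mathrm{Pow}(1/N)=b$. The larger of the two bounds is at least half their sum. ∎

### C.2. Proof of Proposition 3.10

Let $\mathcal M=[0,1]$, $\beta_t=1$ and $x_t=(\zeta,u_t,u_t')$. The variable $\zeta\sim\mathrm{Bernoulli}(1/(2N))$ is drawn once per trajectory. The $u_t,u_t'$ are independent and uniform on $[-1,1]$. Set

$$f_t=\phi_t=\zeta\big(\alpha u_t+(1-\alpha)u_t'\big).$$

Theorem 3.5(c) gives the upper bound.

For the lower bound, draw $\alpha^*$ uniformly from $\{0,1\}$. With probability at least $1/(4N)$, $\zeta=1$ in the target and $\zeta=0$ in every training trajectory. On this event the training data are independent of $\alpha^*$. Condition on them, and assume by symmetry that $\hat\alpha\le1/2$.

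With conditional probability $1/2$ we have $\alpha^*=1$, so that $y_{t+1}=u_t$. A frozen predictor's only information about $u_t$ is then $\hat\alpha u_t+(1-\hat\alpha)u_t'$. Given this value, $u_t$ is uniform on an interval. The interval contains $[u_t-\frac12,u_t+\frac12]$ whenever $|u_t|,|u_t'|\le\frac12$, an event of probability $1/4$. The mean conditional variance is therefore at least $1/48$ in every round, and the average of $J_T$ is at least $\frac1{4N}\cdot\frac12\cdot\frac1{48}$. ∎
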